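# Existence of minimizers for continuous inverse Potts functionals: the critical smoothing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly a measurement operator may smooth before the continuous inverse Potts problem with $L^p$ data term, $1<p<\infty$, loses its minimizers. The critical order is $1-1/p$ in every dimension. Below it, minimizers exist for all data, and above it they do not. At the critical order, signals and images behave differently. For signals there is always a minimizer. For images there is a unique minimizer for generic data, but we construct data for which every minimizing sequence converges to a singular measure on a Cantor set. The X-ray transform with $L^2$ data term has exactly the critical order. Thus the unconstrained Potts problem of tomography can fail to have a solution, even with complete data.

**Index Terms:** Inverse Potts functional, piecewise constant Mumford–Shah functional, existence of minimizers, Radon transform, deconvolution, Riesz potential.

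## I. Introduction

We consider the recovery of a piecewise constant function $\bar u$ on a domain $\Omega\subset\mathbb R^d$ from indirect data $f=A\bar u+\text{noise}$. The linear operator $A$ may describe a blur or a tomographic measurement. The *inverse Potts problem* is

$$P_\gamma(u)=\gamma\|\nabla u\|_0+\|Au-f\|_p^p\to\min, \tag{1}$$

where $\gamma>0$ and $\|\nabla u\|_0$ is the $(d-1)$-dimensional measure of the jump set of $u$. This penalty ignores the heights of the jumps. It therefore gives no bound on the values of $u$, and the existence of minimizers depends on $A$.

Storath, Weinmann and Demaret [1] proved that the discrete version of (1) always has a minimizer; see also [2]. They also showed that the continuous problem need not have one. In their example $d=1$, $A$ is the convolution with an $L^p$ function, and $f$ is the response to a Dirac impulse. Related counterexamples for Mumford–Shah functionals are given in [3]. The published existence results that we know for smoothing operators modify the problem. They restrict the geometry of the segments [3], [4], add a norm term [5], or impose pointwise bounds [6]; see the discussions in [7], [8].

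The example of [1] leads to the following question. *How much smoothing does the unmodified problem tolerate, and are Dirac impulses the only obstruction?*

### A. Smoothing order and existence of minimizers

For operators that gain exactly $s$ derivatives, we obtain the following answer.

| Order | Signals ($d=1$) | Images ($d\ge2$) |
|---|---|---|
| $s<1-1/p$ | always solvable | always solvable |
| $s=1-1/p$ | always solvable | solvable for generic data, but in general not for all |
| $s>1-1/p$ | not always solvable | only constants can be minimizers |

Our main result is the failure at the critical order for $d\ge2$. No Dirac impulse can cause it, since the impulse response is then not in $L^p$. The obstruction is a measure on a Cantor set of dimension $d-1$.

### B. Inverse Potts problems and droplets

For $d\ge2$, an image can imitate a diffuse mass distribution by a cloud of small bright segments, which we call droplets. Such a cloud is infinitely expensive below the critical order and free above it. At the critical order its cost is proportional to its mass. The jump penalty then acts on clouds like the $\ell^1$ penalty of basis pursuit.

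This mechanism is known for charged liquid drops. Goldman, Novaga and Ruffini [9] use droplets of negligible perimeter to prove ill-posedness. Muratov, Novaga and Ruffini [10], [11] treat the borderline planar case, where excess charge can be expelled at a linear cost. In those models the total charge is prescribed and distributes itself freely over a set. In (1) the density is constant on each segment, both signs occur, and nothing can escape to infinity. We have to find data for which an infinitely fine cloud is strictly better than every piecewise constant image, including those with segments on infinitely many scales.

### C. Outline of the paper

Section II states the theorems. Section III describes the construction behind the main result, and Section IV applies the theorems to tomography and deconvolution. The proofs are collected in Section V. The Appendix lists the standard facts (F1)–(F4) that they use.

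## II. Inverse Potts problems and the order of the operator

Let $\Omega$ be a bounded connected Lipschitz domain, let $1<p<\infty$, and put $q=p/(p-1)$. All functions are real valued.

We call a compactly supported $u\in L^1(\mathbb R^d)$ *piecewise constant* if it takes countably many values and the perimeters of its level sets $E_j$ are summable. Its jump measure and total jump size are

$$\sigma_u=\tfrac12\sum_j\operatorname{Per}(E_j;\cdot),\qquad J(u)=\sigma_u(\mathbb R^d).$$

Functions on $\Omega$ are extended by zero, and $\|\nabla u\|_0=\sigma_u(\Omega)$. Thus $J(u)\le\|\nabla u\|_0+\mathcal H^{d-1}(\partial\Omega)$.

For $s\ge0$, let $X_s$ consist of the distributions in the Bessel potential space $H^{-s,p}(\mathbb R^d)$ with support in $\overline\Omega$. A linear map $A$ from $X_s$ to an $L^p$ space has *order $s$* if

$$C^{-1}\|u\|_{-s,p}\le\|Au\|_p\le C\|u\|_{-s,p}\qquad(u\in X_s).$$

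Examples are the convolution operators $(1-\Delta)^{-s/2}$ and, for $0<s<d/q$, the Riesz potentials $I_su=(-\Delta)^{-s/2}u=c_{d,s}|\cdot|^{s-d}*u$. We minimize (1) over all piecewise constant $u\in X_s$.

We begin with the cases in which the data play no role.

**Theorem 1.** *Let $A$ have order $s$. If $s<1-1/p$, or if $s=1-1/p$ and $d=1$, then (1) has a minimizer for all $f\in L^p$ and $\gamma>0$.*

Above the critical order, the mechanisms of [1] and [9] apply.

**Theorem 2.** *Let $A$ have order $s>1-1/p$.*

*(a) If $d=1$ and $f$ is the response to a Dirac impulse in $\Omega$, then (1) has no minimizer for small $\gamma$.*

*(b) If $d\ge2$, then $\inf P_\gamma=\operatorname{dist}(f,AX_s)^p$ for all $f$ and $\gamma$, and every minimizer is constant on $\Omega$. For this it suffices that $A$ is bounded on $X_s$.*

Theorem 1 is proved in Section V-A and Theorem 2 in Section V-B.

It remains to study images at the critical order. Here the two terms of (1) together still control the mass of $u$.

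**Theorem 3.** *Let $d\ge2$ and $s=1-1/p$. Every piecewise constant $u$ satisfies*

$$\|u\|_1\le C_{d,p}\,J(u)^{1/q}\,\|I_su\|_p .$$

Related interpolation inequalities use the total variation [12], which depends on the jump heights. Our proof uses the covering argument behind Gustin's boxing inequality [13]. Combining Theorem 3 with a differentiability argument in the manner of Ekeland and Lebourg [14] gives generic solvability.

**Theorem 4.** *Let $d\ge2$, let $A$ have order $1-1/p$, and let $\gamma>0$. For all $f$ in a dense $G_\delta$ subset of $L^p$, problem (1) has a unique minimizer.*

Theorems 3 and 4 are proved in Section V-C. Our main result shows that exceptional data do occur.

**Theorem 5.** *Let $d\ge2$ and $A=I_s$ with $s=1-1/p$. For every $\gamma>0$ there are data $f\in L^p(\mathbb R^d)$, of arbitrarily small norm, for which (1) has no minimizer. All minimizing sequences converge weakly in $X_s$ to the same nonzero positive measure. This measure is supported on a compact subset of $\Omega$ of Hausdorff dimension $d-1$.*

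The proof occupies Sections V-D to V-F. It applies without change if only functions with finitely many values are admitted throughout.

## III. Construction of data without a minimizer

In this section $d\ge2$, $s=1/q$, $I=I_s$ and $\Lambda=(-\Delta)^{s/2}$.

### A. The price of mass

At the critical order, the rescaling

$$u\mapsto r^{-1}u(\cdot/r) \tag{2}$$

multiplies each of $\int u$, $\|u\|_1$, $J(u)$ and $\|Iu\|_p^p$ by $r^{d-1}$. We define

$$\lambda=\inf\Big\{\gamma J(w)+\|Iw\|_p^p:\ w\text{ piecewise constant},\ \int w=1\Big\}.$$

This number is finite, and it is positive by Theorem 3. By (2), every piecewise constant $w$ satisfies

$$\lambda\Big|\int w\Big|\le\gamma J(w)+\|Iw\|_p^p. \tag{3}$$

We need neither the value of $\lambda$ nor an optimal $w$. The next lemma shows that diffuse mass is available at the price $\lambda$.

**Lemma 6.** *Let $w$ be piecewise constant with $\int w=1$ and $Iw\in L^p$. Let $g\ge0$ be bounded with compact support in $\Omega$. There are piecewise constant $u_n$ supported in $\Omega$ such that $J(u_n)\le J(w)\int g$, $Iu_n\rightharpoonup Ig$ in $L^p$, and*

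$$\limsup_n\|Iu_n-f\|_p^p\le\|Iw\|_p^p\int g+\|Ig-f\|_p^p\qquad\text{for all }f\in L^p.$$

### B. The Cantor measure and the data

By translation and (2), we may assume that $\Omega$ contains the closure of $B_*=B(0,\sqrt d+10)$. The construction depends on a large number $L$. *Here and in Sections V-D to V-F, the constants $c$, $C$ and those implied by $\lesssim$ depend only on $d,p,\gamma,\Omega$. They do not depend on $L$.*

Put

$$\alpha=\min\Big\{\frac1{2dp^2},\frac1{2q}\Big\},\qquad\beta=\frac{\alpha(q-1)}2,\qquad\ell(t)=L+\log^+\frac1t,$$

and define the nondecreasing functions

$$\psi=(L/\ell)^\beta,\quad a=\psi/\ell,\quad\delta=\ell^{(1-q)/2},\quad h(t)=\delta(t)t^{d-1},\quad H(t)=a(t)^{q-1}t^{d-1}.$$

We set $\psi(0)=0$. Then $t\psi'(t)=\beta a(t)$ for $0<t<1$, and

$$H\le\delta h,\qquad\delta^\alpha=L^{-\beta}\psi. \tag{4}$$

For $t\le T$ we have $1\le\ell(t)/\ell(T)\le(T/t)^{1/L}$. So $\psi$, $a$ and $\delta$ grow more slowly than any prescribed positive power once $L$ is large. We refer to this as *slow growth*. In particular,

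$$(T/t)^{d-1}\le H(T)/H(t)\le(T/t)^{d-1/2}. \tag{5}$$

Define $r_m$ by $H(r_m)=2^{-dm}H(1)$. By (5), the ratios $r_m/r_{m+1}$ lie in a fixed compact subset of $(2,\infty)$. Start from $[0,1]^d$, and repeatedly replace each cube of side $r_m$ by its $2^d$ corner cubes of side $r_{m+1}$. Let $Z$ be the resulting Cantor set. Let $\nu$ be the measure on $Z$ that gives mass $H(r_m)$ to each cube of generation $m$. Then $\nu(Z)=L^{1-q}$ and

$$\nu(B(x,t))\lesssim H(t)\ \text{ for all }x,t,\qquad\nu(B(x,t))\gtrsim H(t)\ \text{ for }x\in Z,\ t\le1. \tag{6}$$

Since $H(t)$ differs from $t^{d-1}$ by a logarithmic factor, $Z$ has Hausdorff dimension $d-1$.

Write $d_Z=\operatorname{dist}(\cdot,Z)$. Fix a smooth $\chi\ge0$ with integral one and support in $\{\sqrt d+2<|x|<\sqrt d+4\}$, and put

$$\varphi_0=\lambda\big(1-\psi(d_Z)\big),\qquad\varphi=\varphi_0-\chi\int\varphi_0.$$

The function $\varphi$ is continuous and has integral zero. It attains its maximum $\lambda$ exactly on $Z$, and it approaches this value only logarithmically. Our data are

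$$f=I\nu+\rho,\qquad\text{where}\quad p|\rho|^{p-2}\rho=\Lambda\varphi. \tag{7}$$

**Lemma 7.** *For large $L$, the following statements hold.*

*(a) The function $W=|\Lambda\varphi|^q+(I\nu)^p$ satisfies $\int W\lesssim L^{1-q}$, and $\int_{B(x,t)}W\lesssim\delta(t)h(t)$ for all $x$ and $t$.*

*(b) The mean of $\varphi$ over any ball of radius $t\le1$ has modulus at most $\lambda(1-c\psi(t))$, where $0<c\le1/2$.*

### C. Splitting an image into cells

Lemma 7(b) suggests that a droplet of radius $t$ earns at most $\lambda(1-c\psi(t))$ per unit of mass, whereas it costs at least $\lambda$. A general image does not consist of separated droplets, and $I$ is nonlocal. We therefore cut the image along spheres of random radii, a device familiar from decompositions of metric spaces [15]. The cost of the cuts has to be smaller than the loss $\psi(t)$ on every scale.

**Proposition 8.** *Let $L$ be large, and let $u\ne0$ be piecewise constant with $v=Iu\in L^p$. Put*

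$$\mu=\gamma\sigma_u+(|v|^p+|u|)\,dx.$$

*There is a nonempty, finite or infinite sequence of disjoint balls $B_i=B(x_i,t_i)$ with nonincreasing radii, and there are random disjoint sets $C_i\subset3B_i$, such that the functions $w_i=u1_{C_i}$ have the following properties.*

*(a) $u=\sum_iw_i$ and $B_i\subset C_1\cup\dots\cup C_i$.*

*(b) $\mu(B_i)>h(t_i)$, and $\mu(B(x_i,T))\lesssim h(T)$ for $T\ge t_i$.*

*(c) There are random variables $\varepsilon_i\ge0$ with $\mathbb E\varepsilon_i\lesssim\delta(t_i)^\alpha h(t_i)$ such that, almost surely,*

$$\gamma J(w_i)+\|Iw_i\|_p^p\le\gamma\sigma_u(C_i)+\int_{C_i}|v|^p+\varepsilon_i.$$

By (4), the relative error $\delta^\alpha$ is smaller than $\psi$ by the factor $L^{-\beta}$.

## IV. Applications to tomography and deconvolution

### A. Tomography

Let $\mathcal X$ be the X-ray transform, which integrates over all lines in $\mathbb R^d$. For $d=2$ it is the Radon transform. The Fourier slice theorem gives $\|\mathcal Xu\|_2=\kappa\|I_{1/2}u\|_2$ with a constant $\kappa=\kappa(d)$; see [16]. Since $I_{1/2}C_c^\infty(\mathbb R^d)$ is dense in $L^2$, we have $\mathcal X=\kappa VI_{1/2}$ for an isometry $V$ defined on $L^2(\mathbb R^d)$. Hence

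$$\gamma\|\nabla u\|_0+\|\mathcal Xu-\kappa Vf\|_2^2=\kappa^2\Big(\frac\gamma{\kappa^2}\|\nabla u\|_0+\|I_{1/2}u-f\|_2^2\Big).$$

Theorems 4 and 5 with $p=2$ now give the following.

**Corollary 9.** *Let $d\ge2$ and $\gamma>0$. The functional $\gamma\|\nabla u\|_0+\|\mathcal Xu-f\|_2^2$ has a unique minimizer for a dense $G_\delta$ set of square integrable sinograms $f$. There are square integrable sinograms of arbitrarily small norm for which it has no minimizer.*

Thus a restriction such as the pointwise bound of [6] cannot simply be dropped if one wants existence for all data.

Applying Theorem 3 to a difference also gives the stability estimate

$$\|u-u'\|_1\le C_d\big(J(u)+J(u')\big)^{1/2}\|\mathcal Xu-\mathcal Xu'\|_2.$$

In contrast to estimates for a known tiling [17], it requires no knowledge of the segments or of their number.

### B. Deconvolution

Convolution with a Gaussian is bounded from every $X_s$ to $L^p$. By Theorem 2(b), the jump penalty does not affect the infimum of the continuous problem for Gaussian deblurring of images. The same holds, with $p=2$, for integration over hyperplanes in dimension $d\ge3$, which has order $(d-1)/2$; see [16].

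## V. Proofs

For $0<s<1$ we write

$$D\theta(x)=\int\frac{|\theta(x)-\theta(y)|}{|x-y|^{d+s}}\,dy,$$

so that $|(-\Delta)^{s/2}\theta|\lesssim D\theta$ by (F3).

### A. Existence of minimizers

*Proof of Theorem 1.* A minimizing sequence $u_n$ is bounded in $X_s$, and $J(u_n)$ is bounded. We may assume that $u_n\rightharpoonup u$ in $X_s$. The data term is weakly lower semicontinuous. It therefore suffices to show that $u$ is piecewise constant with $\|\nabla u\|_0\le\liminf\|\nabla u_n\|_0$ along a subsequence.

Let $s<1/q$. For $T>0$, let $S$ be one of the sets $\{\pm u_n>T\}$. Its volume and perimeter are bounded uniformly. If $s>0$, Minkowski's inequality gives

$$\|D1_S\|_q\lesssim\int\frac{\min\{|S|,|y|\operatorname{Per}(S)\}^{1/q}}{|y|^{d+s}}\,dy\lesssim|S|^{1/q-s}\operatorname{Per}(S)^s.$$

So $\|1_S\|_{s,q}\lesssim|S|^{1/q-s}$, which also holds for $s=0$. By duality, $T|S|\le|\int_Su_n|\lesssim|S|^{1/q-s}$. This means that $|S|\lesssim T^{-1/(s+1/p)}$. Since $s+1/p<1$, the $u_n$ are equi-integrable. By (F2), a subsequence converges in $L^1$ to a piecewise constant function with the required bound on its jumps. This function is $u$.

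Now let $d=1$ and $s=1/q$. We may assume that all $u_n$ have $k$ jumps and that the jump positions converge. On each open interval between the limit positions, testing with a bump function shows that the values of $u_n$ converge. Hence there is a step function $u'$ with at most $k$ jumps such that $u-u'$ has finite support.

If $u-u'\ne0$, multiplication by a suitable test function turns it into a Dirac measure, which then belongs to $H^{-s,p}$. This is impossible, because the Bessel kernel behaves like $|x|^{s-1}=|x|^{-1/p}$ near zero and is not in $L^p$. So $u=u'$. ∎

### B. Droplet clouds

*Proof of Lemma 6.* Constants in this proof may depend on $w$ and $g$. Tile $\mathbb R^d$ by cubes $Q$ of side $1/n$ and center $x_Q$. If $\int_Qg>0$, put

$$r_Q^{d-1}=\int_Qg,\qquad w_Q=r_Q^{-1}w\big((\cdot-x_Q)/r_Q\big).$$

Since $r_Q\lesssim n^{-d/(d-1)}$, the support of $w_Q$ lies in $\frac12Q\subset\Omega$ for large $n$. By (2), $u_n=\sum w_Q$ satisfies $J(u_n)\le J(w)\int g$.

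Write $Iu_n=v_n+v_n'$ with $v_n=\sum1_QIw_Q$. Then

$$\|v_n\|_p^p\le\|Iw\|_p^p\int g,\qquad\|v_n\|_1\lesssim n^{-s}.$$

For $x\notin Q$ we have $|Iw_Q(x)|\lesssim I(g1_Q)(x)$. Hence $|v_n'|\lesssim Ig\in L^p$. The same bound shows that the cubes within distance $R$ of $x$ contribute $O((R+1/n)^s)$ to $v_n'(x)$. On the other cubes the kernel is uniformly continuous, and $\int w_Q=\int_Qg$. It follows that $v_n'\to Ig$ pointwise, and therefore in $L^p$.

Along a subsequence, $v_n\to0$ almost everywhere and hence weakly in $L^p$. The Brezis–Lieb lemma (F4) gives $\|Iu_n-f\|_p^p=\|v_n\|_p^p+\|Ig-f\|_p^p+o(1)$. ∎

*Proof of Theorem 2.* (a) We follow [1]. The Dirac measure belongs to $X_s$ and is the limit of normalized indicators of intervals. So $\inf P_\gamma\le2\gamma$. Since $A$ is injective, every function with at least two jumps has $P_\gamma>2\gamma$.

Functions with at most one jump are monotone on $\Omega$, and a Dirac measure is not a distributional limit of monotone functions. Their data terms are therefore bounded below by a positive constant. For small $\gamma$, they too have $P_\gamma>2\gamma$.

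(b) Consider the elements of $X_s$ that are limits of piecewise constant functions $u_n$ with $J(u_n)\to0$. They form a closed subspace. In Lemma 6, take for $w$ the normalized indicator of a small ball, so that $J(w)$ is as small as we like. The embedding $X_{1/q}\subset X_s$ is compact, so $u_n\to g$ in $X_s$.

The subspace therefore contains $C_c^\infty(\Omega)$, which is dense in $X_s$ because $\Omega$ is Lipschitz. This proves the formula for the infimum. It follows that a minimizer has $\|\nabla u\|_0=0$. ∎

### C. Mass bound and generic existence

*Proof of Theorem 3.* We may assume that $Iu\in L^p$. Fix $1<m<q$ and put

$$G_\theta(x)=\int\frac{|\theta(x)-\theta(y)|^m}{|x-y|^{d+1}}\,dy,\qquad[\theta]=\int G_\theta.$$

Suppose that $|\theta|\le1$. Splitting at $|x-y|=R$ and using Hölder's inequality gives $D\theta\lesssim G_\theta^{1/m}R^{1/m-s}+R^{-s}$. With $R=1/G_\theta(x)$ we obtain

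$$\|D\theta\|_q^q\lesssim[\theta]. \tag{8}$$

If $\theta$ is supported in a ball of radius $O(t)$ and is $O(1/t)$-Lipschitz, then $[\theta]\lesssim t^{d-1}$. Moreover, $[\sup_k\theta_k]\le\sum_k[\theta_k]$.

We claim that every bounded set $E$ of finite perimeter and positive volume admits a function $\theta_E$ with

$$0\le\theta_E\le1_E,\qquad\int\theta_E\gtrsim|E|,\qquad[\theta_E]\lesssim\operatorname{Per}(E). \tag{9}$$

Tile $\mathbb R^d$ by cubes of side $t=\epsilon|E|/\operatorname{Per}(E)$, where $\epsilon=\epsilon(d)$ is small. Let $F$ be the union of the cubes that are at least half filled by $E$. By (F1),

$$|E\triangle F|\le C_d\,t\operatorname{Per}(E)=C_d\,\epsilon|E|.$$

Put $\theta^+=\sup_{Q\subset F}\operatorname{dist}(\cdot,Q^c)/t$, so that $\int\theta^+=c_d|F|$. There are at most $2|E|t^{-d}$ cubes in $F$. Hence $[\theta^+]+\operatorname{Per}(F)\lesssim\operatorname{Per}(E)/\epsilon$.

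Each density point of $F\setminus E$ is the center of a ball that is exactly half filled by $F\setminus E$. Vitali's lemma gives disjoint balls $B_k$ of this kind, with radii $t_k$, such that the balls $5B_k$ cover almost all of $F\setminus E$. By construction and (F1),

$$\sum|B_k|\le2|F\setminus E|,\qquad\sum t_k^{d-1}\lesssim\operatorname{Per}(F\setminus E)\lesssim\operatorname{Per}(E)/\epsilon.$$

Put $\theta^-=\sup_k\big(1-\operatorname{dist}(\cdot,5B_k)/t_k\big)_+$. Then $\theta^-=1$ almost everywhere on $F\setminus E$. Also $\int\theta^-\le C_d\epsilon|E|$ and $[\theta^-]\lesssim\operatorname{Per}(E)/\epsilon$. For small $\epsilon$, the function $\theta_E=(\theta^+-\theta^-)_+$ satisfies (9) after modification on a null set.

Now write $u=\sum c_j1_{E_j}$ with distinct $c_j\ne0$, and put $\theta=\sum\operatorname{sign}(c_j)\theta_{E_j}$. At each point at most one summand is nonzero. Hence $[\theta]\le2^{m-1}\sum[\theta_{E_j}]\lesssim J(u)$. By (9), (F3) and (8),

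$$\|u\|_1\lesssim\int u\theta=\int Iu\,\Lambda\theta\lesssim\|Iu\|_p\,J(u)^{1/q}.\qquad∎$$

*Proof of Theorem 4.* Let $M(f)$ be the infimum in (1). The function $M$ is locally Lipschitz. By (F4), it is Fréchet differentiable on a dense set. Let $f$ belong to this set, and let $u_n$ be a minimizing sequence. Put $y_n=f-Au_n$ and $y_n^*=p|y_n|^{p-2}y_n$.

The map $y\mapsto\|y\|_p^p$ is uniformly differentiable on bounded sets. Therefore

$$M(f+k)\le P_\gamma(u_n)+\langle y_n^*,k\rangle+o(\|k\|_p)$$

uniformly in $n$. It follows that

$$\langle M'(f)-y_n^*,k\rangle\le P_\gamma(u_n)-M(f)+o(\|k\|_p).$$

Hence $y_n^*\to M'(f)$ in $L^q$. So $y_n$ converges in $L^p$, and $u_n$ converges in $X_s$. Theorem 3, applied to $u_n-u_{n'}$, shows that $u_n$ also converges in $L^1$. By (F2), the limit is a minimizer.

This last step applies to every $f$ for which all minimizing sequences converge in $X_s$, and the minimizer is then unique. The set of these $f$ is the intersection, over $j\in\mathbb N$, of the open sets

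$$\big\{f:\ \operatorname{diam}_{X_s}\{u:P_\gamma(u)<M(f)+\epsilon\}<1/j\ \text{ for some }\epsilon>0\big\}.$$

We have shown that it is dense. ∎

### D. Estimates for the data

*Proof of Lemma 7.* Let $Z_r=\{d_Z\le r\}$. For $r\le\min\{t,1\}$, (6) shows that an $r$-separated subset of $Z\cap B(x,2t)$ has $O(H(t)/H(r))$ points. For $r>1$ we have $|Z_r|\lesssim r^d$. Together with (5), this gives

$$|Z_r\cap B(x,t)|\lesssim r^d\,\frac{H(t)}{H(r)}\le t^d\Big(\frac rt\Big)^{1/2}\qquad(0<r\le t). \tag{10}$$

In particular, $\int_{B(x,T)}d_Z^{-s/2}\lesssim T^{d-s/2}$. From $t\psi'(t)\le\beta a(t)$ and slow growth we get

$$|\psi(r')-\psi(r)|\lesssim a(r)\max\{r'/r,\ r/r'\}^{s/2}. \tag{11}$$

Taking $r=1$ and integrating over $Z_1$ gives $\|\varphi_0\|_1\lesssim1/L$.

(a) Let $r=d_Z(x)>0$. On $B(x,r/2)$ the Lipschitz constant of $\varphi_0$ is $O(a(r)/r)$. For $T\ge r/2$, (10) and (11) give

$$\int_{B(x,T)}|\varphi_0(y)-\varphi_0(x)|\,dy\lesssim a(r)T^d(T/r)^{s/2}.$$

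Summing over dyadic annuli yields $D\varphi_0(x)\lesssim a(r)r^{-s}$. In the same way, (6) yields

$$I\nu(x)\lesssim\sum_{T=r,2r,\dots}T^{s-d}H(T)\lesssim a(r)^{q-1}r^{-1/p}.$$

For $r\ge2$ we also have $D\varphi_0(x)\lesssim L^{-1}r^{-d-s}$ and $I\nu(x)\lesssim L^{1-q}r^{s-d}$. The correction $\varphi-\varphi_0$ contributes $O(L^{-1}(1+|x|)^{-d-s})$ to $D\varphi$.

Note that $(q-1)p=q$ and $(d-s)p>d$. Also $a(1)=1/L$, and $a(r)^q/r$ decreases in $r$. We conclude that

$$W\lesssim a(d_Z)^q/d_Z\ \text{ on }Z_1\setminus Z,\qquad\sup_{Z_1^c}W+\int_{Z_1^c}W\lesssim L^{-q}.$$

Let $t\le1$. Outside $Z_t$ we have $W\lesssim a(t)^q/t$. So (10) gives

$$\int_{B(x,t)}W\lesssim\sum_{r=t,t/2,\dots}\frac{a(r)^q}{r}\,r^d\,\frac{H(t)}{H(r)}=H(t)\sum_{r=t,t/2,\dots}a(r)\lesssim H(t)\psi(t).$$

By (4), this is at most $C\delta(t)h(t)$. Covering $Z_1$ by boundedly many unit balls gives $\int W\lesssim L^{1-q}$. This also settles the case $t>1$.

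(b) By (10), there is $c_1\in(0,1)$ such that $Z_{c_1t}$ fills at most half of any ball of radius $t$. We have $\varphi\le\lambda$ everywhere. Outside $Z_{c_1t}$, slow growth gives $\varphi\le\lambda(1-\psi(c_1t))\le\lambda(1-c_1\psi(t))$. This bounds the mean from above. For the lower bound, $\varphi\ge-C/L\ge-\lambda/2$. ∎

### E. The cell decomposition

*Proof of Proposition 8.* Let $S=\{u\ne0\}$.

*Step 1: the cells.* For $x\in\mathbb R^d$, let $t(x)$ be the largest $t\in2^{\mathbb Z}$ with $\mu(B(x,t))>h(t)$. Put $t(x)=0$ if there is none. The function $t(\cdot)$ is bounded, because $\mu$ is finite and $h(t)\to\infty$ as $t\to\infty$.

For every dyadic $T>t(x)$ we claim that

$$\frac{|S\cap B(x,T)|}{|B(x,T)|}\le C\delta(T)^{d/(d-1)}\le2^{-d-1}. \tag{12}$$

The second inequality holds for large $L$. The first follows from (F1) and $\gamma\operatorname{Per}(S;B(x,T))\le h(T)$, provided that $S$ fills at most half of the ball. This proviso holds for large $T$, and (12) at $T$ implies it at $T/2$. So (12) follows by downward induction. In particular, $t(x)>0$ at every density point of $S$.

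Go through the dyadic numbers $t$ in decreasing order. As long as there is a point $x$ with $t(x)=t$ outside all balls $2B_j$ chosen so far, add $B(x,t)$ to the sequence. The chosen balls are disjoint. Each has measure greater than $h(t)$, so only finitely many are chosen for each $t$. The balls $2B_i$ cover almost all of $S$. The maximality of $t(x_i)$ gives (b).

Choose independent radii $R_i$, uniformly distributed in $[2t_i,3t_i]$, and put

$$C_i=B(x_i,R_i)\setminus\bigcup_{j<i}B(x_j,R_j).$$

This gives (a).

To prove (c), fix $i$ and write $\delta=\delta(t_i)$ and $\mathcal C=C_i$. By translation and (2), we normalize $x_i=0$ and $t_i=1$. Write $B(T)=B(0,T)$. By (b) and slow growth,

$$\mu(B(T))\lesssim\delta\,T^{d-1+1/(2p)}\qquad(T\ge1). \tag{13}$$

Let $\mathcal N$ be the set of $j\le i$ for which $3B_j$ meets $B(3)$. The boundary of $\mathcal C$ lies in the spheres $\Sigma_j=\partial B(x_j,R_j)$, $j\in\mathcal N$. For $j\in\mathcal N$ we have $t_j\ge1$ and $|x_j|\le6t_j$. Since the $B_j$ are disjoint, each radius occurs a bounded number of times. Hence

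$$\sum_{j\in\mathcal N}t_j^{-1}\le\sum_{j\in\mathcal N}t_j^{-1/p}\lesssim1. \tag{14}$$

*Step 2: the new jumps.* Almost surely, $\mathcal H^{d-1}$-almost every point of $\Sigma_j\setminus S$ is a density point of $\{u=0\}$. The function $w_i$ has no jump at such a point. Thus

$$J(w_i)\le\sigma_u(\mathcal C)+\sum_{j\in\mathcal N}\mathcal H^{d-1}\big(\Sigma_j\cap S\cap B(4)\big).$$

By polar coordinates, the $j$-th summand has expectation at most $|S\cap B(4)|/t_j$. By (12) and (14), the sum has expectation $O(\delta^{d/(d-1)})$, which is $O(\delta^{1+\alpha})$.

*Step 3: a commutator formula.* With the constant $c_\Lambda$ of (F3), we have

$$Iw_i=1_{\mathcal C}v+Ig,\qquad g(x)=c_\Lambda\int\frac{1_{\mathcal C}(y)-1_{\mathcal C}(x)}{|x-y|^{d+s}}\,v(y)\,dy. \tag{15}$$

To see this, keep $\mathcal C$ fixed and first replace $u$ by a mollification. Then $v$ is smooth, and $D(1_{\mathcal C}v)\in L^1$ because $\mathcal C$ has finite perimeter. The integral formula for $\Lambda$ gives $\Lambda(1_{\mathcal C}v)=1_{\mathcal C}u-g$. Applying $I$ yields (15) for the mollified function.

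By (14), the probability that $1_{\mathcal C}(x)\ne1_{\mathcal C}(y)$ is $O(\min\{1,|x-y|\})$. It is zero unless $x$ or $y$ lies in $B(3)$. Therefore

$$\mathbb E\|g\|_1\lesssim\int|v(y)|(1+|y|)^{-d-s}\,dy\lesssim\|v\|_p.$$

Since $g$ depends linearly on $v$, the mollified versions of $g$ converge in $L^1$ almost surely along a subsequence. As $I$ is continuous from $L^1$ to $L^1_{\rm loc}$, (15) holds almost surely.

Put $\eta=\delta^{1/(2d)}$. We split $g=g_1+g_2$, where $g_1$ is the integral over $|x-y|\le\eta$.

*Step 4: short distances.* For $0<b\le1$ and $j\in\mathcal N$, consider the layer

$$N_{j,b}=\{x\in B(4):\operatorname{dist}(x,\Sigma_j)\le b\}.$$

Its intersection with any ball of radius $r\ge b$ has volume $O(br^{d-1})$. So $I1_{N_{j,b}}\lesssim b^s$. If $G\ge0$ vanishes outside this layer, Hölder's inequality gives

$$IG\le\big(I(G^p)\big)^{1/p}\big(I1_{N_{j,b}}\big)^{1/q}\lesssim b^{s^2}\big(I(G^p)\big)^{1/p}.$$

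We use this on $B(8)$, where $\int_{B(8)}I(G^p)\lesssim\|G\|_p^p$. Outside $B(8)$ we use $IG(x)\lesssim|x|^{s-d}\|G\|_1\lesssim|x|^{s-d}b^s\|G\|_p$. Together,

$$\|IG\|_p\lesssim b^{s^2}\|G\|_p. \tag{16}$$

If $|x-y|\le b$ and exactly one of $x,y$ lies in $\mathcal C$, then both lie in a common layer $N_{j,b}$. Consequently,

$$|g_1|\lesssim\sum_{j\in\mathcal N}\ \sum_{b=\eta,\eta/2,\dots}b^{-s}\,1_{N_{j,b}}\cdot\Big((|v|1_{N_{j,b}})*b^{-d}1_{B(b)}\Big).$$

A given point lies in $N_{j,b}$ with probability at most $2b/t_j$. So $\mathbb E\int_{N_{j,b}}|v|^p\lesssim\delta b/t_j$ by (13). We apply (16) together with the inequalities of Young and Minkowski. Since $s^2-s+1/p=1/p^2$, (14) gives

$$\big(\mathbb E\|Ig_1\|_p^p\big)^{1/p}\lesssim\sum_j\sum_bb^{s^2-s}(\delta b/t_j)^{1/p}\lesssim\delta^{1/p}\eta^{1/p^2}\le\delta^{1/p+\alpha}.$$

*Step 5: long distances.* Here we use the term $|u|\,dx$ in $\mu$. For $T\ge1$, (13) gives

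$$\int_{B(T)}|v|\lesssim T^s\mu(B(2T))+T^d\sum_{T'=2T,4T,\dots}T'^{\,s-d}\mu(B(T'))\lesssim\delta T^d.$$

Let $k_\eta(x)=|x|^{-d-s}1_{\{|x|>\eta\}}$. Points $y\notin B(6)$ contribute to $g_2(x)$ only if $x\in B(3)$. Hence

$$|g_2|\lesssim(|v|1_{B(6)})*k_\eta+\delta\,1_{B(3)}.$$

We have $Ik_1\lesssim(1+|x|)^{s-d}\in L^p$. By scaling, $\|Ik_\eta\|_p=\eta^{-d/q}\|Ik_1\|_p$. Thus

$$\|Ig_2\|_p\lesssim\delta\eta^{-d/q}=\delta^{1/p+1/(2q)}\le\delta^{1/p+\alpha}.$$

*Step 6: conclusion.* By (15) and $\int_{\mathcal C}|v|^p\lesssim\delta$,

$$\|Iw_i\|_p^p\le\int_{\mathcal C}|v|^p+C\big(\delta^{1/q}\|Ig\|_p+\|Ig\|_p^p\big).$$

By Steps 4 and 5, the last term has expectation $O(\delta^{1+\alpha})$. Adding the estimate of Step 2 and undoing the scaling proves (c). ∎

### F. Non-existence at the critical order

*Proof of Theorem 5.* Let $f$ be given by (7), and put

$$P_*=\lambda\nu(Z)+\|\rho\|_p^p.$$

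By Lemma 7(a), $P_*+\|f\|_p^p\lesssim L^{1-q}$. In particular, $f$ is small when $L$ is large.

*Step 1: upper bound.* Apply Lemma 6 with $g$ a mollification of $\nu$ and with $w$ almost optimal in the definition of $\lambda$. As the mollification shrinks, $Ig\to I\nu$ in $L^p$. Hence $\inf P_\gamma\le P_*$.

It remains to show that $P_\gamma(U)>P_*$ for every admissible $U$. We may assume that $P_\gamma(U)\le2P_*$. Put

$$z=IU-I\nu,\qquad\Gamma=|z-\rho|^p-|\rho|^p+z\,\Lambda\varphi.$$

By (7) and strict convexity, $\Gamma\ge0$, with equality exactly where $z=0$. Since $\varphi=\lambda$ on $Z$, (F3) gives $\int z\Lambda\varphi=\int\varphi U-\lambda\nu(Z)$. Therefore

$$P_\gamma(U)-P_*=\gamma\|\nabla U\|_0+\int\Gamma-\int\varphi U. \tag{17}$$

*Step 2: removing the background value.* We have $\|\nabla U\|_0+\|IU\|_p^p\lesssim L^{1-q}$. By (F1), the level sets $E_j$ of $U$ satisfy

$$\sum_j\min\{|E_j\cap\Omega|,\ |\Omega\setminus E_j|\}\lesssim L^{1-q}.$$

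So, for large $L$, there is a value $c_0$ such that $S=\{x\in\Omega:U(x)\ne c_0\}$ has volume $O(L^{1-q})$. Since $J(U)\lesssim1$, Theorem 3 gives $|c_0|^p\lesssim\|U\|_1^p\lesssim L^{1-q}$.

Put $u=U-c_01_\Omega$. Then $\|\nabla u\|_0=\|\nabla U\|_0$, and $\int\varphi u=\int\varphi U$ because $\int\varphi=0$. If $u=0$, the right side of (17) equals $\int\Gamma$. This is positive, since $\int z\Lambda\varphi=-\lambda\nu(Z)\ne0$. From now on let $u\ne0$.

The set $\Omega'=\Omega\setminus\overline{B_*}$ is a connected Lipschitz domain, and $S$ fills less than half of it. The trace inequality and (F1) give

$$\sigma_u(\partial\Omega)\lesssim|S\cap\Omega'|+\operatorname{Per}(S;\Omega')\lesssim\sigma_u(\Omega').$$

Thus there is $K\ge1$, independent of $L$ and $U$, with

$$\sigma_u(\mathbb R^d\setminus B_*)\le K\sigma_u(\Omega\setminus B_*). \tag{18}$$

Apply Proposition 8 to $u$. By (18), the bound on $c_0$ and Theorem 3, we have $\mu(\mathbb R^d)\lesssim L^{1-q}$. For large $L$ this is less than $h(1)=L^{(1-q)/2}$. So all $t_i$ are less than one.

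Write $h_i,\delta_i,\psi_i$ for the values at $t_i$, and put

$$e_i=\gamma\sigma_u(C_i)+\int_{C_i}|v|^p.$$

From now on, $\varepsilon_i$ denotes a nonnegative random variable with $\mathbb E\varepsilon_i\lesssim\delta_i^\alpha h_i$. It may change from line to line.

*Step 3: the data term on a cell.* We have $z=v+c_0I1_\Omega-I\nu$. With $G=|c_0|I1_\Omega+I\nu+|\rho|$, it follows that

$$\big|\Gamma-|v|^p\big|\lesssim|v|^{p-1}G+|v|G^{p-1}+G^p.$$

The function $I1_\Omega$ is bounded, and $L^{1-q}t_i^d\le\delta_ih_i$ by slow growth. So Lemma 7(a) gives $\int_{3B_i}G^p\lesssim\delta_ih_i$. Also $\int_{3B_i}|v|^p\lesssim h_i$. Since $\alpha\le\min\{1/p,1/q\}$, Hölder's inequality yields

$$e_i\le\gamma\sigma_u(C_i)+\int_{C_i}\Gamma+\varepsilon_i. \tag{19}$$

*Step 4: the linear term on a cell.* Let $\bar\varphi_i$ be the mean of $\varphi$ over $B_i$, and let $\tilde w_i=w_i-|B_i|^{-1}1_{B_i}\int w_i$. By (F3),

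$$\int\varphi w_i=\bar\varphi_i\int w_i+\int\Lambda\varphi\;I\tilde w_i.$$

Proposition 8 gives $\|w_i\|_1\lesssim h_i$ and $\mathbb E\|Iw_i\|_p^p\lesssim h_i$. Also $h_i\|I1_{B_i}\|_p/|B_i|\lesssim h_it_i^{-(d-1)/q}\le h_i^{1/p}$. Hence $\mathbb E\|I\tilde w_i\|_p\lesssim h_i^{1/p}$, and Lemma 7(a) gives

$$\mathbb E\int_{6B_i}|\Lambda\varphi\;I\tilde w_i|\lesssim(\delta_ih_i)^{1/q}h_i^{1/p}=\delta_i^{1/q}h_i.$$

Outside $6B_i$ we have $|I\tilde w_i(x)|\lesssim h_it_i|x-x_i|^{s-d-1}$, because $\int\tilde w_i=0$. Lemma 7(a) also gives $\int_{B(x_i,T)}|\Lambda\varphi|\lesssim\delta(T)^{2/q}T^{d-s}$. So the integral outside $6B_i$ is at most

$$Ch_i\sum_{k\ge0}2^{-k}\delta(2^kt_i)^{2/q}\lesssim\delta_i^{2/q}h_i.$$

By Lemma 7(b), inequality (3) and Proposition 8(c), we obtain

$$\int\varphi w_i\le(1-c\psi_i)\,\lambda\Big|\int w_i\Big|+\varepsilon_i\le e_i-c\psi_ie_i+\varepsilon_i.$$

Theorem 3, Young's inequality and Proposition 8(c) give $\mu(C_i)=e_i+\|w_i\|_1\lesssim e_i+\varepsilon_i$. Together with (19), this yields, with a smaller $c>0$,

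$$\int\varphi w_i\le\gamma\sigma_u(C_i)+\int_{C_i}\Gamma-c\,\psi_i\,\mu(C_i)+\varepsilon_i. \tag{20}$$

*Step 5: summation.* Every cell has diameter less than $6$. A cell that is not contained in $B_*$ therefore misses the support of $\varphi$. For such a cell the left side of (20) is zero, so we may divide the right side by $K$.

After this modification, (18) shows that the jump terms add up to at most

$$\gamma\sigma_u(B_*)+\frac\gamma K\,\sigma_u(\mathbb R^d\setminus B_*)\le\gamma\|\nabla U\|_0.$$

The balls $B_i$ are disjoint, and $B_i$ is covered by cells $C_j$ with $\psi_j\ge\psi_i$. Hence

$$\sum_j\psi_j\,\mu(C_j)\ge\sum_i\psi_i\,\mu(B_i)\ge\sum_i\psi_ih_i.$$

These sums are finite because $\mu$ is finite. By (4), $\sum_i\mathbb E\varepsilon_i\le CL^{-\beta}\sum_i\psi_ih_i$. We sum (20) over $i$, take expectations, and insert the result into (17). This gives

$$P_\gamma(U)-P_*\ \ge\ \int_{\mathbb R^d\setminus\bigcup3B_i}\Gamma+\Big(\frac cK-CL^{-\beta}\Big)\sum_i\psi_ih_i. \tag{21}$$

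Fix $L$ so large that the bracket is positive. There is at least one ball, so $P_\gamma(U)>P_*$. With Step 1, the infimum equals $P_*$ and is not attained.

*Step 6: minimizing sequences.* Let $P_\gamma(U_n)\to P_*$. Inequality (21) also holds for constant $U$, with no balls. Both terms on its right side tend to zero. Since $L$ is now fixed, $t^d\le C_L\psi(t)h(t)$ for $t\le1$. So the volume of $\bigcup3B_i$ tends to zero, and $\Gamma_n\to0$ in measure.

At each point, $\Gamma$ is a convex function of $z$ that vanishes only at $z=0$. Every subsequence therefore has a further subsequence along which $z_n\to0$ almost everywhere. Since $z_n$ is bounded in $L^p$, we conclude that $IU_n\rightharpoonup I\nu$. Equivalently, $U_n\rightharpoonup\nu$ in $X_s$. ∎

## VI. Conclusion and outlook

For $1<p<\infty$, the continuous inverse Potts problem is solvable for all operators of order $s$, all data and all $\gamma$ exactly when $s<1-1/p$, or when $s=1-1/p$ and $d=1$. For images at the critical order, solvability is generic. It nevertheless fails for the Riesz potential and, with $p=2$, for the X-ray transform.

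We have not shown that every operator of critical order admits exceptional data, and we do not know whether such data are dense. The value of $\lambda$ also remains open. For $d=p=2$, disks are optimal among multiples of indicator functions [18], but $\lambda$ allows arbitrarily many gray values of both signs.

## Appendix: Standard facts

**(F1)** [19, Ch. 3 and Sec. 4.4]. Sums of piecewise constant functions are piecewise constant, and $\sigma_{u+u'}\le\sigma_u+\sigma_{u'}$. Every union $S$ of level sets of $u$ satisfies $\operatorname{Per}(S;\cdot)\le\sigma_u$. For a bounded connected Lipschitz domain $G\subset\mathbb R^d$, $d\ge2$, and any set $E$ of finite perimeter,

$$\min\{|E\cap G|,\ |G\setminus E|\}^{(d-1)/d}\le C_G\operatorname{Per}(E;G).$$

The constant is invariant under translations and dilations. The trace maps $BV(G)$ boundedly to $L^1(\partial G)$.

**(F2)** Let $u_n$ be piecewise constant on $\Omega$, with $\|u_n\|_1+\|\nabla u_n\|_0$ bounded. Then a subsequence converges almost everywhere to a piecewise constant $u$ with $\|\nabla u\|_0\le\liminf\|\nabla u_n\|_0$. This follows by applying [19, Thms. 4.7 and 4.25] to truncations.

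**(F3)** For $0<s<1$ and $\Lambda=(-\Delta)^{s/2}$, the norm of $H^{s,q}=(H^{-s,p})^*$ is equivalent to $\|\theta\|_q+\|\Lambda\theta\|_q$; see [20, Ch. V]. We have

$$\Lambda\theta(x)=c_\Lambda\int\frac{\theta(x)-\theta(y)}{|x-y|^{d+s}}\,dy$$

for bounded $\theta$ with $D\theta$ locally integrable. For $d\ge2$, $I=I_s$ inverts $\Lambda$.

Let $\theta$ be bounded and compactly supported with $D\theta\in L^q$. Let $\omega$ be a compactly supported finite signed measure with $I\omega\in L^p$. If $\omega$ is absolutely continuous or $\theta$ is continuous, then

$$\int\theta\,d\omega=\int I\omega\;\Lambda\theta.$$

For smooth $\theta$ this is Fubini's theorem. The general case follows by mollifying $\theta$.

**(F4)** If $v_n$ is bounded in $L^p$ and tends to zero almost everywhere, then $\|v_n+g\|_p^p-\|v_n\|_p^p\to\|g\|_p^p$ for every $g\in L^p$ [21]. A locally Lipschitz real function on a reflexive Banach space is Fréchet differentiable on a dense set [22].
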